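# A Complexity-Theoretic Characterization of When Maximum Likelihood Yields Uniformly Tight Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An $N$-gram model estimated by maximum likelihood is tight, and it reproduces the mean length of its corpus. A Transformer is tight whatever its weights, but this leaves open when a trained one stops. We call a family of models *uniformly tight* if no probability escapes to unboundedly large multiples of the mean training length. For constant-depth Transformers of polynomial size, we prove that asymptotically optimal log-loss implies uniform tightness on every source of polynomially long prompts and responses if and only if nonuniform $\mathsf{TC}^0=\mathsf{P/poly}$. This is the condition that chain of thought gives such Transformers no extra power. If nonuniform $\mathsf{TC}^0\neq\mathsf{NC}^1$, the failure needs no prompt: on explicit probabilistic context-free grammars, at infinitely many sizes, every asymptotically optimal Transformer family leaks all of its probability in this sense. Under the same assumption, keeping outputs stochastically no longer than the data costs asymptotically one nat per string in the worst case. For $\mathsf{AC}^0$ models, the last two results are unconditional.

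## 1 Introduction

An autoregressive model defines a distribution over finite strings only if it terminates with probability 1, in which case it is called **tight**. Du et al. (2023) put this notion on a measure-theoretic footing and proved two guarantees of quite different kinds. Maximum-likelihood $N$-gram models are tight because of how they are *trained* (their Cor. 5.4), as Chi and Geman (1998) had shown for probabilistic context-free grammars (PCFGs). Transformers are tight because of how they are *built* (their Thm. 5.9): compactness keeps the probability of EOS above some positive constant.

The first guarantee is far more informative. A maximum-likelihood $N$-gram model stops, on average, exactly when its corpus does. The constant in the second guarantee depends on the weights, and training is free to push it toward zero. So it is natural to ask whether the Chi–Geman theorem has a neural counterpart. *Does maximizing likelihood teach a Transformer to stop?*

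Existing results do not decide this. Chen et al. (2018, Thm. 7) exhibit a non-tight RNN at a stationary point of the likelihood of a one-string corpus. Its leak occurs at positions that the corpus never reaches, so the objective permits the leak but does not cause it. Pipis et al. (2025) observe that distilled reasoning models run longer than their teachers, and they prove a related statement about a learner constrained to ignore its context. In the positive direction, Cao and Vempala (2025) show that loss minimization gives faithful samples for recurrent networks that are allowed a great deal of time per token.

We answer the question for constant-depth Transformers of polynomial size. Since each one is tight, what has to be examined is a *family* of models whose loss approaches the best that the class can attain. We call such a family a **fit**, and we ask whether its lengths, divided by the mean training length, are uniformly tight in the sense of Prokhorov. All circuit classes below are nonuniform.

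Our main result is a characterization (Thms. 4.6 and 5.2). Transformer fits are uniformly tight on all sources of polynomially long prompts and responses if and only if $\mathsf{TC}^0=\mathsf{P/poly}$. These classes describe what such Transformers compute without and with a polynomial chain of thought (Li et al., 2024). If they coincide, fits pass every efficient test that the data pass. If they differ, there is a source that has fits and on which every fit leaks with probability 1.

We then make the failure concrete. If $\mathsf{TC}^0\ne\mathsf{NC}^1$, it occurs without prompts on explicit PCFGs of infinitely many sizes, including for exact maximum-likelihood estimates from polynomially large corpora (§5.2). On these sources we determine the loss needed for each distribution of the number of blocks in the output (Thm. 4.3). In particular, the lower bound on output length grows as the loss approaches its optimum. For $\mathsf{AC}^0$ models, the trade-off and the leak hold without any assumption (§5.3).

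## 2 Motivating Examples

Fix a finite alphabet $\Sigma$ and write $\overline\Sigma=\Sigma\cup\{\text{EOS}\}$. An **autoregressive sequence model** (ASM) $q$ assigns a distribution $q(\cdot\mid x)$ on $\overline\Sigma$ to each $x\in\Sigma^*$. From a prompt $z$, it generates a response $Y\in\Sigma^*\cup\Sigma^\infty$ by sampling symbols until EOS appears (Du et al., 2023, §3). We write
$$q[v\mid z]=\prod_{i=1}^{|v|} q(v_i\mid zv_{<i}),$$
so a finite response $y$ has probability $q[y\,\text{EOS}\mid z]$. Logarithms are natural.

**Example 2.1 ($N$-gram models stop on time).** Estimate an $N$-gram model by relative frequency, keeping only the contexts seen in the corpus. Let $\mathbf s$ be its initial vector and $\mathbf P$ its transition sum matrix. Let $\mathbf c$ list the average number of visits to each context per corpus string. Counting transitions gives $\mathbf c^\top=\mathbf s^\top+\mathbf c^\top\mathbf P$. By Du et al. (2023, Thm. 5.6 and its proof), $(\mathbf I-\mathbf P)^{-1}=\sum_t\mathbf P^t$. Hence $\mathbf c$ is also the model's vector of expected visits, and the model's mean length equals the corpus mean $\mu$. It therefore exceeds length $\kappa\mu$ with probability at most $1/\kappa$, for every order $N$ and every corpus.

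**Example 2.2 (tight models with a non-tight limit).** Let $q_n(\text{EOS}\mid x)=1/n$ for all $x$. Each $q_n$ is tight and is realized by a Transformer. Yet the probability of stopping within any fixed number of steps tends to 0. Tightness of each model in a sequence thus says nothing about the limit.

**Example 2.3 (guess and check).** Consider texts in which a writer proposes a solution, checks it step by step, and tries again if the check fails. The text ends at the first success, typically after a few attempts. Now suppose that a model can follow each step of a check but cannot foresee its outcome. Its natural strategy is to guess at random, check correctly, and continue after each failure, as the data always do. This model predicts EOS perfectly on every training string, but on its own it almost never produces the success that would let it stop.

To turn Ex. 2.3 into a theorem, we must control *every* nearly optimal model. This includes models that try to profit from partial foresight, and models that steer their own output toward prefixes on which the data impose no constraint.

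## 3 Fits and Their Leakage

### 3.1 Complexity-Theoretic Background

We use nonuniform families of polynomial-size circuits. $\mathsf{AC}^0$ allows constant depth with NOT gates and unbounded fan-in AND and OR gates. $\mathsf{TC}^i$ adds majority gates and allows depth $O(\log^i n)$. $\mathsf{NC}^1$ allows depth $O(\log n)$ with fan-in two, and $\mathsf{P/poly}$ allows any depth. We have $\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf{P/poly}$, and both inclusions are conjectured to be strict.

Below, $\mathcal C$ is $\mathsf{AC}^0$, some $\mathsf{TC}^i$, or $\mathsf{P/poly}$. The size parameter $n\ge2$ ranges over an infinite set $I$, and all limits are taken along $I$. A quantity is **negligible** if it is $o(n^{-c})$ for every $c$.

**Definition 3.1.** A family $q=(q_n)$ of ASMs is a **$\mathcal C$-model** if the following holds for every $c$. Some circuit family in $\mathcal C$ maps each $x$ with $|x|\le n^c$ to $O(\log n)$-bit numbers in $[0,1]$ that are within $n^{-c}$ of the probabilities $q_n(a\mid x)$.

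### 3.2 Sources, Fits and Uniform Tightness

**Definition 3.2.** A **source** is a family $(P_n)_{n\in I}$ of distributions on pairs $(z,y)$ of strings. The prompt $z$ has a length determined by $n$, the response $y$ is nonempty, and $|zy|\le\mathrm{poly}(n)$. The source is **unprompted** if $z$ is empty. Its mean length and the **loss** of a family $q$ are
$$\mu_n=\mathbb E_{P_n}|y|,\qquad L_n(q)=\mathbb E_{P_n}\big[-\log q_n[y\,\text{EOS}\mid z]\big].$$

Loss is measured in nats per string. We write $Q_n$ for the law of $(z,Y)$ when the source supplies $z$ and $q_n$ generates $Y$.

**Definition 3.3.** Given a source and a class of model families, a member $q$ of the class is a **fit** if $L_n(q)\le L_n(r)+o(1)$ for every member $r$.

A fit describes maximum-likelihood training in ideal conditions: neither more data, nor better optimization, nor a larger model in the class would help.

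**Definition 3.4.** The **leak** of $q$ is
$$\lambda(q)=\lim_{\kappa\to\infty}\ \limsup_{n}\ Q_n\big(|Y|>\kappa\mu_n\big).$$
The family is **uniformly tight** if $\lambda(q)=0$.

By Markov's inequality, every source is itself uniformly tight. At the other extreme, if $|Y|/\mu_n\to\infty$ in probability, then the leak is 1 and the limiting length distribution puts all its mass at infinity.

### 3.3 Transformers

**Definition 3.5.** A **Transformer family** has a constant number of layers. Its width, its number of heads, and the magnitudes of its weights and position embeddings are at most $\mathrm{poly}(n)$. It uses a BOS symbol, causal softmax attention, ReLU feedforward blocks, residual connections and a softmax output, all in exact arithmetic. Layer normalization with a fixed positive stabilizer is optional.

Every member of such a family is tight, by the compactness argument of Du et al. (2023). The next lemma adapts the known correspondence between Transformers and threshold circuits (Merrill and Sabharwal, 2023; Li et al., 2024).

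**Lemma 3.6.**

1. *Every Transformer family is a $\mathsf{TC}^0$-model.*
2. *For every $\mathsf{TC}^0$-model $q$ and every $c$, some Transformer family $r$ satisfies $r_n(a\mid x)\ge(1-n^{-c})\,q_n(a\mid x)$ for all $a\in\overline\Sigma$ and $|x|\le n^c$.*
3. *On any source, every Transformer fit is a $\mathsf{TC}^0$-fit, and Transformer fits exist whenever $\mathsf{TC}^0$-fits do.*

*Proof.* See App. B.

## 4 Characterizing Uniform Tightness

### 4.1 An Upper Bound on the Price of Stopping

Any model can be made to stop by interrupting it at a random time that ignores the text.

**Proposition 4.1.** *Fix a source and a $\mathcal C$-model $q$. Let $\sigma_n:\{0,1,\dots\}\to[0,1]$ be nonincreasing, with $\sigma_n(0)=1$. There is a $\mathcal C$-model $q^\sigma$ with*
$$Q^\sigma_n(|Y|\ge t)=\sigma_n(t)\,Q_n(|Y|\ge t),\qquad L_n(q^\sigma)\le L_n(q)+\mathbb E_{P_n}[-\log\sigma_n(|y|)].$$
*In particular, one additional nat suffices to make $|Y|$ stochastically no larger than $|y|$, and $\varepsilon$ additional nats suffice to make $\mathbb E|Y|\le\mu_n/\varepsilon$.*

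*Proof.* See App. C.1.

### 4.2 A Matching Lower Bound

We now formalize Ex. 2.3 and show that, on such sources, no way of stopping is cheaper than a random interruption.

**Definition 4.2.** A **guess-and-check scheme** consists of an alphabet $\Gamma\subseteq\Sigma$ and, for each $n$:

- a distribution on prompts of a fixed polynomial length;
- positive integers $m<M$ and $J$, all at most $\mathrm{poly}(n)$;
- for each prompt $z$ and each $k\le J$, a check function $\chi_{k,z}:\Gamma^m\to\Sigma^{M-m}$;
- for each $z$ and $k\le J$, a nonempty set $W_{k,z}\subseteq\Gamma^m$ of **winning** guesses, of density at most $2^{-n}$.

The $k$-th **attempt** with guess $w$ is the length-$M$ string $w\,\chi_{k,z}(w)$.

A scheme and a random variable $K\in\{1,\dots,J\}$, whose law may depend on $n$, define a source. Draw $z$ and $K$ independently, and let $y$ consist of $K$ attempts with conditionally independent guesses. The first $K-1$ guesses are uniform among the losing ones, and the last is uniform among the winning ones.

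The **blind model** guesses uniformly, writes the correct check, and stops exactly after a winning attempt or after attempt $J$. It gives probability $|\Gamma|^{-mK}$ to a source response with $K$ attempts, so its loss is
$$L_n^*=\mathbb E[K]\cdot m\log|\Gamma|.$$

We need two properties of a scheme.

- It is **checkable** in $\mathcal C$ if some $\mathcal C$-model agrees with the blind model on all prefixes that the blind model can produce. We then identify the two.
- It is **opaque** to $\mathcal C$ if the following holds for every circuit family $D$ in $\mathcal C$ and every sequence $k=k_n\le J$. Let $x$ be a random prompt $z$ followed by $k-1$ attempts with independent uniform guesses. Then
$$\Pr_{x,\;w\in W_{k,z}}[D_n(xw)=1]-\Pr_{x,\;w\in\Gamma^m}[D_n(xw)=1]$$
is negligible, where $w$ is uniform on the indicated set.

Let $S_q(k)=Q_n(|Y|>(k-1)M)$. This is the probability that $q_n$ enters a $k$-th block of $M$ symbols, whether or not its output is well formed.

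**Theorem 4.3.** *Consider a scheme that is checkable in $\mathcal C$ and opaque to $\mathcal C$, with any law of $K$.*

1. *For every $\mathcal C$-model $q$, every $c$, and all large $n$,*
$$L_n(q)\ \ge\ L_n^*+\mathbb E\big[-\log\big(S_q(K)+n^{-c}\big)\big]-n^{-c}.\tag{1}$$
2. *For any nonincreasing functions $S_n:\{1,\dots,J\}\to[0,1]$, some $\mathcal C$-model $q$ has $|S_q(k)-S_n(k)|\le J2^{-n}$ for all $k\le J$, and*
$$L_n(q)\le L_n^*+\mathbb E[-\log S_n(K)].$$

*Proof.* See App. C.2.

The left side of (1) is measured on the data, whereas $S_q$ describes the model's own samples. The inequality thus turns low training loss into a guarantee of long outputs.

Fix $\alpha>0$. We say that $K$ has a **power law** if $J\to\infty$ and $\Pr(K\ge k)=k^{-1-\alpha}$ for $k\le J$. In that case $\mu_n\le(1+1/\alpha)M$.

**Corollary 4.4.** *In the setting of Thm. 4.3, let $q$ be a $\mathcal C$-model and put $\varepsilon_n=L_n(q)-L_n^*$.*

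1. *The blind model is a fit, and $q$ is a fit if and only if $\varepsilon_n\to0$.*
2. *For every $c$, all large $n$, and all $k$ with $\Pr(K\ge k)>0$,*
$$Q_n\big(|Y|\le(k-1)M\big)\le\frac{\varepsilon_n+n^{-c}}{\Pr(K\ge k)}.$$
3. *If $K$ has a power law, then $|Y|/\mu_n\to\infty$ in probability under every fit. Every fit therefore has leak 1.*
4. *Let $K$ be uniform on $\{1,\dots,J\}$ with $J\to\infty$. If $Q_n(|Y|\ge t)\le P_n(|y|\ge t)+o(1)$ uniformly in $t$, then $\varepsilon_n\ge1-o(1)$.*

*Proof.* See App. C.3.

Part 4 shows that the one nat in Prop. 4.1 is optimal, and part 2 shows that the bound $\mu_n/\varepsilon$ is nearly so. Indeed, suppose that $K$ has a power law and that $\varepsilon_n\le\varepsilon$ for a small $\varepsilon\ge1/J$. Taking $k=\lfloor(4\varepsilon)^{-1/(1+\alpha)}\rfloor$ shows that, with probability at least $1/2$, the output has length $\Omega_\alpha\big(\mu_n\,\varepsilon^{-1/(1+\alpha)}\big)$.

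### 4.3 The Characterization

A model that can simulate its own future can correct such behavior. Let $T$ be a polynomial upper bound on the source's response length. A **test** is a polynomial-size circuit family $D$ that reads the prompt and the first $T+1$ symbols of the response, padded with EOS. Its **advantage** against $q$ is $\Delta_n=|P_n(D_n=1)-Q_n(D_n=1)|$.

**Proposition 4.5.** *If a test has advantage $\Delta_n$ against a $\mathsf{P/poly}$-model $q$, then some $\mathsf{P/poly}$-model $r$ has $L_n(r)\le L_n(q)-\Delta_n^2/2+o(1)$.*

*Proof.* See App. C.4. This is a log-loss form of the next-bit argument of Yao (1982).

The improved model runs $q$ to the end of the response before it predicts each symbol. A shallow class can do this if sequential computation adds nothing to it. Our main theorem shows that this condition is also necessary, even when we ask only for uniform tightness.

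**Theorem 4.6.** *Let $\mathcal C$ be $\mathsf{TC}^i$ for some $i\ge0$, or $\mathsf{P/poly}$. The following are equivalent.*

1. *On every source, every $\mathcal C$-fit is uniformly tight.*
2. *On every source, every test has advantage $o(1)$ against every $\mathcal C$-fit.*
3. *$\mathcal C=\mathsf{P/poly}$.*

*If these fail, then some prompted source over $\{0,1\}$ has $\mathcal C$-fits, and all of them have leak 1.*

*Proof.* See App. C.5.

## 5 Analysis of Common Language Models

### 5.1 A Context-Free Source

Let $G$ be a nontrivial finite group with identity $e$, and fix a polynomially bounded $J\to\infty$. The **group scheme** has no prompt and uses $\Sigma=\Gamma=G$, $m=n^2$ and $M=2n^2$. An attempt is a guess followed by its suffix products:
$$g_1\,g_2\cdots g_m\ \ s_m\,s_{m-1}\cdots s_1,\qquad\text{where } s_i=g_i\cdot g_{i+1}\cdot\ldots\cdot g_m\in G.$$
The guess wins if each of its $n$ consecutive segments of length $n$ has product $e$. Equivalently, $s_i=e$ for all $i\equiv1\pmod n$. Winning guesses have density $|G|^{-n}$.

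**Proposition 5.1.** *The group scheme is checkable in $\mathsf{AC}^0$. For any law of $K$, its source is generated by a nonrecursive, and hence tight, PCFG with $O(n^2+J)$ rules.*

*Proof.* See App. D.1.

### 5.2 Transformer Language Models

**Theorem 5.2.**

1. *Transformer fits are uniformly tight on every source if and only if $\mathsf{TC}^0=\mathsf{P/poly}$.*
2. *Suppose that $\mathsf{TC}^0\ne\mathsf{NC}^1$, and let $G$ be the alternating group $A_5$. There is an infinite set $I$ on which the group scheme is opaque to $\mathsf{TC}^0$. On its PCFG sources, indexed by $I$, Transformer fits exist and every Transformer family obeys (1) and Cor. 4.4. In particular, if $K$ has a power law, every Transformer fit has leak 1.*

*Proof.* See App. D.2.

In part 2, a single source defeats all constant depths and all polynomial widths. Part 1 explains why some assumption appears: exhibiting even one leaking Transformer fit would separate $\mathsf{TC}^0$ from $\mathsf{P/poly}$.

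By Lemma 3.6, a Transformer family can implement the one-nat interruption of Prop. 4.1, up to $o(1)$ errors in the loss and the tail probabilities. Hence, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, the worst-case price of keeping a Transformer's output stochastically no longer than the data is $1+o(1)$ nats.

The leak also occurs for estimates from a finite corpus, which is the setting of Chi and Geman (1998).

**Corollary 5.3.** *Suppose that $\mathsf{TC}^0\ne\mathsf{NC}^1$, and take the power-law source of Thm. 5.2. Let $\mathcal Q_n$ be sets of at most $2^{\mathrm{poly}(n)}$ Transformers that satisfy Def. 3.5 with common bounds. Suppose that some fit has $q_n\in\mathcal Q_n$ for all $n$. Then there is a polynomial $R$ with the following property. If $q_n^{\mathrm{ML}}$ maximizes, over $\mathcal Q_n$, the likelihood of a corpus of at least $R(n)$ independent strings, then almost surely $q^{\mathrm{ML}}$ has leak 1.*

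*Proof.* See App. D.3.

### 5.3 Models in $\mathsf{AC}^0$

The class $\mathsf{AC}^0$ bounds the power of Transformers with unique hard attention (Hao et al., 2022) or constant precision (Li et al., 2024). Here the necessary circuit lower bound is known.

**Theorem 5.4.** *For $G=\mathbb Z_2$ and $I=\{2,3,\dots\}$, the group scheme is opaque to $\mathsf{AC}^0$. Thus Thm. 4.3 and Cor. 4.4 hold unconditionally for $\mathsf{AC}^0$-models on its PCFG sources.*

*Proof.* See App. D.2.

## 6 Conclusion

Every Transformer terminates, but maximum likelihood need not make it terminate on the time scale of its data. For constant-depth Transformers of polynomial size, asymptotically optimal training has this effect on all sources exactly when $\mathsf{TC}^0=\mathsf{P/poly}$. Otherwise there are sources whose stopping rule a model can verify step by step but cannot plan to satisfy. Likelihood then rewards the model for obeying the rule, and all of its probability escapes to long outputs as the loss approaches the optimum.

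## Limitations

Our results concern families of models under ordinary sampling. They do not contradict the tightness of any single Transformer, and they do not address greedy or truncated decoding. Overshoot is measured against the *mean* training length, since a model can stop at the maximum training length at no cost.

The sources are constructed, and we make no claim about natural text. The prompt distribution in Thm. 4.6 need not be efficiently samplable. The conditional lower bounds hold along an infinite set of sizes.

We study optimal loss and not gradient descent. One nat per string is very little per token, and practical training may end farther from the optimum than that. Finally, a source may have no fit, because its loss keeps improving with model size. Thm. 4.6 is silent about such sources, although Props. 4.1 and 4.5 still apply.

## Ethics

This work is mathematical and involves no data or human subjects.

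## References

- L. Adleman. 1978. Two theorems on random polynomial time. *FOCS*.
- D. Alvarez-Melis, V. Garg, and A. Kalai. 2022. Are GANs overkill for NLP? *NeurIPS*.
- G. Bachmann and V. Nagarajan. 2024. The pitfalls of next-token prediction. *ICML*.
- D. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 38(1).
- X. Cao and S. Vempala. 2025. Provable long-range benefits of next-token prediction. arXiv:2512.07818.
- A. Chandra, L. Stockmeyer, and U. Vishkin. 1984. Constant depth reducibility. *SIAM J. Computing*, 13(2).
- Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. *NAACL*.
- Z. Chi. 1999. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1).
- Z. Chi and S. Geman. 1998. Estimation of probabilistic context-free grammars. *Computational Linguistics*, 24(2).
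- L. Du, L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner, and R. Cotterell. 2023. A measure-theoretic characterization of tight language models. *ACL*. arXiv:2212.10502.
- Y. Hao, D. Angluin, and R. Frank. 2022. Formal language recognition by hard attention Transformers: Perspectives from circuit complexity. *TACL*, 10.
- J. Håstad. 1987. *Computational Limitations of Small-Depth Circuits*. MIT Press.
- R. Impagliazzo. 1995. Hard-core distributions for somewhat hard problems. *FOCS*.
- J. Kilian. 1988. Founding cryptography on oblivious transfer. *STOC*.
- Z. Li, H. Liu, D. Zhou, and T. Ma. 2024. Chain of thought empowers Transformers to solve inherently serial problems. *ICLR*.
- C.-C. Lin, A. Jaech, X. Li, M. Gormley, and J. Eisner. 2021. Limitations of autoregressive models and their alternatives. *NAACL*.
- W. Merrill and A. Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision Transformers. *TACL*, 11.
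- E. Miles and E. Viola. 2013. Shielding circuits with groups. *STOC*.
- C. Pipis, S. Garg, V. Kontonis, V. Shrivastava, A. Krishnamurthy, and D. Papailiopoulos. 2025. Wait, wait, wait... Why do reasoning models loop? arXiv:2512.12895.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. 2025. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*.
- S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. *EMNLP*.
- A. Yao. 1982. Theory and applications of trapdoor functions. *FOCS*.
- M. Zhang, O. Press, W. Merrill, A. Liu, and N. Smith. 2024. How language model hallucinations can snowball. *ICML*.

## A Related Work

Chi and Geman (1998) and Chi (1999) establish tightness and moment properties of maximum-likelihood PCFGs. Chen et al. (2018) show that a stationary point of an RNN's likelihood can be non-tight. Our lower bounds instead apply to all nearly global optima, even with unlimited data. Welleck et al. (2020) study non-termination under incomplete decoding and propose a model whose EOS probability is forced upward. The interruption in Prop. 4.1 is in the same spirit. Our contribution there is its price and its optimality.

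The closest work on the negative side is that of Pipis et al. (2025), which builds on the star-graph task of Bachmann and Nagarajan (2024). They explain looping by a progress-making action that is hard to learn, placed next to a cyclic action that is easy. They also conjecture that models of any size may loop on sufficiently hard problems. Thm. 5.2 is a statement of this kind for response length, with the learner's limitation derived from a worst-case assumption. The observation that a Transformer may commit to an answer that it can only verify afterwards appears in Zhang et al. (2024). Lin et al. (2021) show that efficient ASMs cannot express certain efficiently scored distributions, under standard assumptions. Rohatgi et al. (2025) study how next-token training amplifies misspecification.

On the positive side, turning a distinguisher into a better predictor goes back to Yao (1982). Alvarez-Melis et al. (2022) and Cao and Vempala (2025) develop the idea for language models, and we claim no novelty for the principle behind Prop. 4.5. The new parts of this paper are the converse in Thm. 4.6, the trade-off in Thm. 4.3, and their consequences in §5. The hardness proofs use standard tools, credited where they appear.

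## B Proof of Lemma 3.6

**Part 1.** Fix $c$ and an input length of at most $n^c$. The computation has a constant number of stages. Each stage applies in parallel either scalar functions of at most two arguments, or sums or maxima of polynomially many numbers. All values are polynomially bounded.

Evaluate each softmax after subtracting its largest argument. Then $\exp$ is applied only to nonpositive numbers, and the denominator is at least 1. The denominator in layer normalization is bounded below because of the stabilizer. So every stage is Lipschitz in its inputs and parameters, with a polynomial constant. Rounding all quantities to $C\log n$ bits, for a large constant $C$, therefore changes the output by at most $n^{-c}$.

A function of $O(\log n)$ bits is a polynomial-size lookup table. Iterated sums and maxima are in $\mathsf{TC}^0$ (Chandra et al., 1984). Combining the circuits for all lengths up to $n^c$ proves the claim.

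**Part 2.** We may take $c$ to be an integer. Put $T=n^c$ and $\eta=n^{-c}/(2|\overline\Sigma|)$. Take a $\mathsf{TC}^0$ circuit whose outputs $b_a\in[0,1]$ are within $\eta$ of $q_n(a\mid x)$. Each $b_a$ has polynomially many possible values, so we may assume that it is output in one-hot form.

We use no layer normalization, and each step writes into fresh coordinates. Embed symbols and positions $0,\dots,T$ as one-hot vectors, and embed later positions as 0. A feedforward block computes the one-hot vector of the pair $(i,x_i)$ at position $i$, using $\mathrm{ReLU}(u+v-1)$ for conjunction. An attention head with zero scores then averages these vectors. At position $t\le T$, each entry of the average is $0$ or $1/(t+1)$. The map
$$u\mapsto\mathrm{ReLU}((T+1)u)-\mathrm{ReLU}((T+1)u-1)$$
turns these entries into bits that encode the whole prefix.

For integers $u$ and $\theta$, we have $\mathbf 1[u\ge\theta]=\mathrm{ReLU}(u-\theta+1)-\mathrm{ReLU}(u-\theta)$. So a constant number of further layers evaluate the circuit. The output matrix maps the code of $b_a$ to the logit $\log(b_a+\eta)$. Then
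$$r_n(a\mid x)=\frac{b_a+\eta}{\sum_{a'}(b_{a'}+\eta)}\ge\frac{q_n(a\mid x)}{1+2|\overline\Sigma|\eta}\ge(1-n^{-c})\,q_n(a\mid x).$$

**Part 3.** Source strings have polynomial length. For large $c$, part 2 therefore gives $L_n(r)\le L_n(q)+o(1)$. It also makes the two laws of any prescribed polynomial number of generated symbols $o(1)$-close in total variation. The loss bound and part 1 give both claims. ∎

## C Proofs on Characterizing Uniform Tightness (§4)

We omit the subscript $n$ where it is clear.

### C.1 Proof of Prop. 4.1

For $|x|=t-1$ and $a\in\Sigma$, set
$$q^\sigma(a\mid zx)=\frac{\sigma(t)}{\sigma(t-1)}\,q(a\mid zx),$$
with $0/0=0$, and give the remaining probability to EOS. The factor depends only on the position, so a lookup table shows that $q^\sigma$ is a $\mathcal C$-model.

The factors telescope, giving $q^\sigma[v\mid z]=\sigma(|v|)\,q[v\mid z]$ for $v\in\Sigma^*$. Summing over $v\in\Sigma^t$ gives the first formula. The probability of EOS never decreases, so $q^\sigma[y\,\text{EOS}\mid z]\ge\sigma(|y|)\,q[y\,\text{EOS}\mid z]$. This gives the second.

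Now take $\sigma(t)=P(|y|\ge t)$. For $u>0$, the event $\sigma(|y|)\le u$ is the event $|y|\ge t$, where $t$ is least with $\sigma(t)\le u$. Its probability is thus at most $u$. Hence
$$\mathbb E[-\log\sigma(|y|)]\le\int_0^\infty e^{-v}\,dv=1.$$
Alternatively, take $\sigma(t)=e^{-\varepsilon t/\mu}$. The added loss is at most $\varepsilon$, and $\mathbb E|Y|\le\sum_{t\ge1}\sigma(t)\le\mu/\varepsilon$. ∎

### C.2 Proof of Thm. 4.3

**Part 1.** Choose $\eta=n^{-c'}$, with $c'$ so large that, for large $n$, the prompt and $J$ attempts have total length at most $n^{c'}$ and
$$(1+2|\Sigma|\eta)^{JM}-1\le n^{-c}.$$
Add $\eta$ to the approximations from Def. 3.1. This gives numbers $\hat q(a\mid x)$ with
$$q\le\hat q\le q+2\eta,\qquad|\log\hat q|\le\log(1/\eta).$$
They take polynomially many values, and circuits in $\mathcal C$ decide which value is taken. Define $\hat q[v\mid z]$ as the corresponding product.

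*Step 1: discard the last check.* Let $V_k$ consist of $k-1$ attempts followed by the $k$-th guess. When $K=k$, the response $y$ has a prefix of this form, and $q[y\,\text{EOS}\mid z]\le\hat q[V_k\mid z]$. Hence
$$L(q)\ge\sum_k\Pr(K=k)\ \mathbb E\big[-\log\hat q[V_k\mid z]\big],\tag{2}$$
where the first $k-1$ guesses are losing and the last is winning.

*Step 2: make the losing guesses uniform.* This changes the law of $(z,V_k)$ by at most $J2^{-n}$ in total variation. The integrand is at most $JM\log(1/\eta)$ in absolute value, so each expectation in (2) changes negligibly.

*Step 3: make the winning guess uniform.* Write $zV_k=xw$, where $w$ is the last guess. Only the $m$ terms $-\log\hat q(w_i\mid xw_{<i})$ are affected. For each $k$, each $i$ and each possible value $\theta$, consider the event $\hat q(w_i\mid xw_{<i})=\theta$. For every $n$, choose the triple $(k,i,\theta)$ whose event changes most in probability.

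The chosen events are decided by a single circuit family in $\mathcal C$. By opacity, this largest change is negligible. There are polynomially many pairs $(i,\theta)$, and $|\log\theta|\le\log(1/\eta)$. So each expectation in (2) again changes negligibly, uniformly in $k$.

*Step 4: pass to the model's own samples.* Given $z$, the string $V_k$ is now uniform on $|\Gamma|^{mk}$ distinct strings of length $t_k=(k-1)M+m$. Jensen's inequality gives
$$\mathbb E\big[-\log\hat q[V_k\mid z]\big]\ \ge\ -\log\mathbb E\,\hat q[V_k\mid z]\ \ge\ mk\log|\Gamma|-\log\mathbb E_z\sum_{v\in\Sigma^{t_k}}\hat q[v\mid z].\tag{3}$$
Fix $z$ and put $d_t=\sum_{v\in\Sigma^t}\big(\hat q[v\mid z]-q[v\mid z]\big)$. All summands are nonnegative, and $d_0=0$. Extending each $v$ by one symbol gives
$$d_{t+1}\le d_t+2|\Sigma|\eta\sum_{v\in\Sigma^t}\hat q[v\mid z]\le d_t+2|\Sigma|\eta\,(1+d_t).$$
Therefore $d_{t_k}\le(1+2|\Sigma|\eta)^{t_k}-1\le n^{-c}$. Also,
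$$\mathbb E_z\sum_{v\in\Sigma^{t_k}}q[v\mid z]=Q(|Y|\ge t_k)\le S_q(k).$$
So the right side of (3) is at least $mk\log|\Gamma|-\log(S_q(k)+n^{-c})$. Averaging over $K$, and bounding the errors of Steps 2 and 3 by $n^{-c}$, proves (1).

**Part 2.** For each $k\le J$, the blind model enters block $k$ with probability at least $1-J2^{-n}$. Apply Prop. 4.1 to it, with $\sigma(t)=S_n(\lceil t/M\rceil)$ for $1\le t\le JM$ and $\sigma(t)=0$ afterwards. Since $\sigma(|y|)=S_n(K)$, both claims follow. ∎

### C.3 Proof of Cor. 4.4

Apply (1) with $\delta=n^{-c-1}$ in place of $n^{-c}$, where $c\ge0$. Note that $-\log(S_q(K)+\delta)\ge-\delta$ always holds.

1. It follows that every $\mathcal C$-model has loss at least $L^*-2\delta$ for large $n$. The blind model has loss $L^*$.

2. On the event $K\ge k$, monotonicity of $S_q$ and the inequality $-\log u\ge1-u$ give $-\log(S_q(K)+\delta)\ge1-S_q(k)-\delta$. Hence $\varepsilon_n\ge\Pr(K\ge k)\,(1-S_q(k))-2\delta$. Since $2\delta\le n^{-c}$, the claim follows.

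3. Given $\kappa$, fix $k$ with $k-1\ge\kappa(1+1/\alpha)$. Under a fit, parts 1 and 2 give $Q(|Y|\le\kappa\mu_n)\le k^{1+\alpha}\cdot o(1)\to0$.

4. The hypothesis gives $S_q(k)\le(J-k+1)/J+o(1)$, uniformly in $k$. For every fixed $\gamma>0$, (1) then yields $\liminf\varepsilon_n\ge\int_0^1-\log(u+\gamma)\,du$. The integral tends to 1 as $\gamma\to0$. ∎

### C.4 Proof of Prop. 4.5

Negating $D_n$ if necessary, assume that $P(D=1)-Q(D=1)=\Delta$. Put $\varphi=1+\Delta D$. Let $H(z,x)\in[1,2]$ be the expected value of $\varphi$ when $q$ continues the partial response $x$ to the prompt $z$. For $x\in\Sigma^*$ with $|x|\le T$,
$$H(z,x)=\sum_{a\in\overline\Sigma}q(a\mid zx)\,H(z,xa),\qquad H(z,x\,\text{EOS})=\varphi(z,x).$$

Let $\eta=1/(n(T+1))$. We claim that a polynomial-size circuit computes a function $\hat H$ with $|\hat H-H|\le\eta$ everywhere. By Def. 3.1, a randomized polynomial-size circuit can sample the continuation, up to position $T+1$, within total variation $\eta/3$. Average $\varphi$ over polynomially many independent samples, and round to within $\eta/3$. By Hoeffding's inequality, we can make the probability of an error above $\eta$ smaller than the reciprocal of the number of pairs $(z,x)$, which is $2^{\mathrm{poly}(n)}$. Some fixed choice of the random bits then works for all pairs, as in Adleman (1978).

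For $|x|\le T$, define
$$r(a\mid zx)=\frac{q(a\mid zx)\,\hat H(z,xa)}{\sum_{b}q(b\mid zx)\,\hat H(z,xb)},$$
and let $r=q$ elsewhere. The denominator is at least $1/2$, so $r$ is a $\mathsf{P/poly}$-model. Since $H\ge1$, the ratio $\hat H/H$ lies in $[1-\eta,1+\eta]$. Hence
$$r(a\mid zx)\ge\frac{1-\eta}{1+\eta}\;q(a\mid zx)\,\frac{H(z,xa)}{H(z,x)}.$$
Multiply these inequalities along $y\,\text{EOS}$, and use $\log\frac{1+\eta}{1-\eta}\le3\eta$. Writing $H(z)$ for the value at the empty partial response, we obtain
$$L(r)\le L(q)-\mathbb E_P\log\varphi+\mathbb E_z\log H(z)+3/n.$$
Finally,
$$\mathbb E_P\log\varphi=P(D=1)\log(1+\Delta)\ge\Delta\,P(D=1)-\Delta^2/2,$$
while $\mathbb E_z\log H(z)\le\mathbb E_zH(z)-1=\Delta\,Q(D=1)$. Thus $L(r)\le L(q)-\Delta^2/2+3/n$. ∎

### C.5 Proof of Thm. 4.6

We first isolate a set of input lengths that is hard for all circuit families at once. A *threshold circuit* uses the gates of $\mathsf{TC}^i$.

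**Lemma C.1.** *If $f\notin\mathsf{TC}^i$, there are an infinite set $I$ and integers $d_n\to\infty$ with the following property. For $n\in I$, no threshold circuit of depth at most $d_n\log^in$ and size at most $n^{d_n}$ computes $f$ on all inputs of length $n$.*

*Proof.* For each fixed $d$, infinitely many $n$ have this property with $d_n=d$. Otherwise, patching finitely many lengths would put $f$ in $\mathsf{TC}^i$. Choose one such $n$ for each $d$, in increasing order. ∎

**(3 ⇒ 2).** If $\mathcal C=\mathsf{P/poly}$, then every $\mathsf{P/poly}$-model is a $\mathcal C$-model. To see this, apply the equality to the language that lists the output bits of the approximating circuits. A fit has finite loss for large $n$, by comparison with the uniform model. Prop. 4.5 and Def. 3.3 then force $\Delta_n\to0$.

**(2 ⇒ 1).** Fix $\kappa$, and take $T\ge\kappa\mu_n$ in the definition of a test. The event $|Y|>\kappa\mu_n$ is then a test. Its probability under the source is at most $1/\kappa$, so its probability under a fit is at most $1/\kappa+o(1)$.

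**(1 ⇒ 3), and the last claim.** Suppose that $\mathcal C=\mathsf{TC}^i$ and that some Boolean function $f$ lies in $\mathsf{P/poly}\setminus\mathcal C$. Take $I$ and $d_n$ from Lemma C.1, and put $h=\lfloor d_n/5\rfloor$. Discard finitely many $n$ as needed. By Cor. 4.4, it suffices to build a checkable and opaque scheme with $J\to\infty$, and to give $K$ a power law.

*A hard distribution.* We use the minimax argument familiar from hard-core lemmas (Impagliazzo, 1995). Call a threshold circuit *small* if it has depth at most $h\log^in$ and size at most $n^h$. We claim that, for some distribution $\rho_n$ on $\{0,1\}^n$, every small circuit agrees with $f$ with probability at most $1/2+n^{-h}$.

Suppose not. The minimax theorem then gives a distribution on small circuits that is correct on each input with probability at least $1/2+n^{-h}$. By Hoeffding's inequality and a union bound, the majority of some $O(n^{2h+1})$ small circuits is correct on all $2^n$ inputs. This circuit has size $O(n^{3h+1})$ and depth at most $h\log^in+1$, which contradicts Lemma C.1.

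Since $h\to\infty$, every circuit family in $\mathcal C$ predicts $f$ under $\rho_n$ with only negligible advantage.

*The scheme.* Let $\Sigma=\Gamma=\{0,1\}$ and $J=m=n$. The prompt consists of independent samples $z_{k,j}\sim\rho_n$, for $k,j\le n$. The only winning guess for attempt $k$ is $f(z_{k,1})\cdots f(z_{k,n})$.

Fix a polynomial-size circuit of fan-in two for $f$. The check for attempt $k$ lists its gate values, in topological order, on each of $z_{k,1},\dots,z_{k,n}$. Each check symbol is a fixed function of at most two earlier symbols at known positions. The attempt wins exactly when the guess agrees with the $n$ listed output gates. So the scheme is checkable in $\mathsf{AC}^0$.

*Opacity.* Suppose that a family in $\mathcal C$ distinguishes the winning $k$-th guess from a uniform one with advantage at least $n^{-c}$, for infinitely many $n\in I$. Replace the bits of the winning guess by uniform bits one at a time. For some $j$, the $j$-th replacement changes the acceptance probability by at least $n^{-c-1}$.

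In both of these hybrids, the pair $(z_{k,j},w_j)$ is independent of the rest of the input. Indeed, earlier attempts involve only their own guesses and the samples $z_{k',j'}$ with $k'<k$. By averaging, we can fix the rest of the input. After a possible negation, we obtain a family $D$ in $\mathcal C$ with
$$\Pr[D(u,f(u))=1]-\Pr[D(u,b)=1]\ge n^{-c-1},$$
where $u\sim\rho_n$ and $b$ is a uniform bit.

Predict $f(u)$ to be $b$ if $D(u,b)=1$, and $1-b$ otherwise. This prediction is correct with probability at least $1/2+n^{-c-1}$, and it remains so for one fixed value of $b$. This contradicts the choice of $\rho_n$. ∎

## D Proofs for the Analysis of Common Language Models (§5)

### D.1 Proof of Prop. 5.1

We have $s_m=g_m$ and $s_i=g_i\cdot s_{i+1}$. So each check symbol depends on at most two earlier symbols at known positions. Winning is a conjunction of $n$ tests of single check symbols. Hence the scheme is checkable in $\mathsf{AC}^0$.

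The map from guesses to $(s_1,\dots,s_m)$ is a bijection of $G^m$. Under a uniform guess, the $s_i$ are therefore independent and uniform. Let the bit $b_i$ record whether $s_j\ne e$ for some $j\le i$ with $j\equiv1\pmod n$. Then $(s_i,b_i)_{i\le m}$ is a Markov chain. It remains one after conditioning on $b_m=\omega$, where $\omega=0$ means winning and $\omega=1$ means losing.

For each $\omega$, introduce the rules
$$X^\omega\to X^\omega_{1,s,b},\qquad X^\omega_{i,s,b}\to(s\cdot s'^{-1})\ \,X^\omega_{i+1,s',b'}\ \,s\quad(i<m),\qquad X^\omega_{m,s,b}\to s\ s.$$
Weight the first two kinds by the initial and transition probabilities of the conditioned chain, and omit states of probability zero. Then $X^0$ generates a uniform winning attempt, and $X^1$ generates a uniform losing one.

Finally, for each $k$ with $\Pr(K\ge k)>0$, add $B_k\to X^0$ with probability $\Pr(K=k\mid K\ge k)$, and $B_k\to X^1B_{k+1}$ with the remaining probability. The start symbol is $B_1$. The grammar has $O(n^2+J)$ rules, and no nonterminal can recur in its own expansion. ∎

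### D.2 Proofs of Thms. 5.2 and 5.4

For $\beta\in G$, let $U_\beta$ be the uniform distribution on words in $G^n$ with product $\beta$. The uniform distribution $U$ on $G^n$ is the average of the $U_\beta$.

**Lemma D.1.** *If every circuit family in $\mathcal C$ distinguishes $U_e$ from $U$ with only negligible advantage, then the group scheme is opaque to $\mathcal C$.*

*Proof.* The earlier attempts are independent of the current guess, so they can be fixed by averaging. A winning guess consists of $n$ independent samples of $U_e$, and a uniform guess consists of $n$ independent samples of $U$. Change the segments one at a time. Some change accounts for at least a $1/n$ fraction of the advantage. Fixing the other segments by averaging gives a circuit family in $\mathcal C$ that distinguishes $U_e$ from $U$ with that much advantage. ∎

**Proof of Thm. 5.4.** For $G=\mathbb Z_2$,
$$\Pr_{U_e}[D=1]-\Pr_U[D=1]=\Pr_{x\sim U}\big[D(x)=\mathbf 1[x\text{ has even parity}]\big]-\tfrac12.$$
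Constant-depth, polynomial-size circuits of AND, OR and NOT gates agree with parity on a fraction of inputs within $2^{-n^{\Omega(1)}}$ of $1/2$ (Håstad, 1987). Apply Lemma D.1 and Prop. 5.1. ∎

**Proof of Thm. 5.2.** Part 1 follows from Thm. 4.6 and Lemma 3.6(3). For part 2, it suffices to verify the hypothesis of Lemma D.1 for $\mathsf{TC}^0$. The remaining claims then follow from Prop. 5.1, Thm. 4.3, Cor. 4.4 and Lemma 3.6. We use the randomization of Kilian (1988), together with a conjugation argument of the kind used by Miles and Viola (2013).

Deciding whether a word over $A_5$ has product $e$ is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions (Barrington, 1989). By assumption, this problem is therefore not in $\mathsf{TC}^0$. Let $I$ be the set that Lemma C.1 provides for it.

Suppose that a $\mathsf{TC}^0$ family $D$ distinguishes $U_e$ from $U$ with advantage at least $\gamma=n^{-c}$, for infinitely many $n\in I$. Fix such an $n$, and put $a(\beta)=\Pr_{U_\beta}[D=1]$. Then $|a(\beta)-a(e)|\ge\gamma$ for some $\beta$.

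Let $\pi\ne e$. Since $A_5$ is finite and simple, every element is a product of conjugates of $\pi$. A shortest such product has fewer than 60 factors, because its partial products are distinct. Write $\beta$ in this way. For two consecutive partial products $\beta'$ and $\beta'\tau\pi\tau^{-1}$, the values of $a$ differ by at least $\gamma/60$. Taking $u=\beta'\tau$ and $v=\tau^{-1}$ shows that
$$\max_{u,v\in A_5}\big|a(u\pi v)-a(uv)\big|\ge\gamma/60.\tag{4}$$
For $\pi=e$, this maximum is 0.

Now let $x_1\cdots x_n$ be any word, with product $\pi$. For independent uniform $r_1,\dots,r_{n-1}\in A_5$, the word
$$(ux_1r_1)\,(r_1^{-1}x_2r_2)\cdots(r_{n-1}^{-1}x_nv)$$
has law $U_{u\pi v}$. For each of the 3600 pairs $(u,v)$, run $D$ in parallel on $O(n/\gamma^2)$ independent words of this form. By Hoeffding's inequality, all the acceptance frequencies are within $\gamma/200$ of the values $a(u\pi v)$, except with probability below $60^{-n}$. So one fixed choice of the $r_i$ works for all $60^n$ input words.

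Hardwire this choice. Threshold gates can then test whether every frequency is within $\gamma/120$ of the constant $a(uv)$. By (4), this happens exactly when $\pi=e$. We have obtained constant-depth, polynomial-size threshold circuits for the word problem at infinitely many $n\in I$, which contradicts Lemma C.1. ∎

### D.3 Proof of Cor. 5.3

The logits of all members of $\mathcal Q_n$ share a polynomial bound, and source strings have polynomial length. So the loss of any member on any source string lies in $[0,B]$, for some $B=\mathrm{poly}(n)$.

By Hoeffding's inequality and a union bound, there is an $R(n)=O\big(B^2n^2(\log|\mathcal Q_n|+n)\big)$ with the following property. With at least $R(n)$ samples, every member's average corpus loss is within $1/n$ of its expected loss, except with probability at most $2^{-n}$. By the first Borel–Cantelli lemma, this holds almost surely for all large $n$.

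On that event, $L_n(q^{\mathrm{ML}})\le L_n(q)+2/n$ for the given fit $q$. Thus $q^{\mathrm{ML}}$ is itself a Transformer fit, and it has leak 1 by Thm. 5.2. ∎
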